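# The fourth-power parameter condition for shrinking projections with products of resolvents in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shrinking projection method of Saewan, Kumam and Cho for common solutions of finitely many maximal monotone inclusions and generalized equilibrium problems. In a uniformly smooth and strictly convex Banach space with the Kadec-Klee property, we replace the positive lower bounds on the resolvent parameters by a divergent series condition, so that all parameters may tend to zero. In Hilbert spaces and in $L^p[0,1]$, $2\le p<\infty$, it is enough that $\sum\lambda_n^4=\infty$ for each parameter sequence. The fourth power is exact. Suppose that the space is an infinite-dimensional Hilbert space or one of these $L^p$ spaces, and that at least two resolvents are composed with a common nonincreasing parameter $\lambda_n$. Then the method solves every consistent problem if and only if $\sum\lambda_n^4=\infty$. Applications to variational inequalities and convex minimization are given.

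**MSC:** 47H05; 47H09; 47J25

**Keywords:** maximal monotone operators; shrinking projection method; generalized equilibrium problems; vanishing parameters

## 1 Introduction

Let $E$ be a real, uniformly smooth and strictly convex Banach space with dual $E^*$. The normalized duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and the Lyapunov functional is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For a nonempty closed convex set $C\subset E$, the generalized projection $\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$.

Given a maximal monotone operator $B\subset E\times E^*$, we wish to find a point $z$ with $0\in Bz$. The basic tool is the resolvent $J^B_\lambda=(J+\lambda B)^{-1}J$, $\lambda>0$. Suppose that $E$ is a Hilbert space and that $B$ has a zero. Rockafellar [2] proved that the proximal point algorithm $x_{n+1}=J^B_{\lambda_n}x_n$ converges weakly to a zero when $\inf\lambda_n>0$. Brézis and Lions [3] showed that $\sum\lambda_n^2=\infty$ is enough.

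For $f:C\times C\to\mathbb R$ and $A:C\to E^*$, the generalized equilibrium problem asks for $z\in C$ such that
$$\Theta(z,y):=f(z,y)+\langle y-z,Az\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$
We write $\mathrm{GEP}(f,A)$ for its solution set and $K_r^\Theta$ for its resolvent (see Lemma 2.3). To find a point of
$$F=\Big(\bigcap_{j=1}^lB_j^{-1}0\Big)\cap\Big(\bigcap_{i=1}^m\mathrm{GEP}(f_i,A_i)\Big),$$
Saewan, Kumam and Cho [1] start from $x_1\in C_1=C$ and put
$$\begin{cases}
u_n=K^{\Theta_m}_{r_{m,n}}\cdots K^{\Theta_1}_{r_{1,n}}J^{B_l}_{\lambda_{l,n}}\cdots J^{B_1}_{\lambda_{1,n}}x_n,\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_1 .
\end{cases}\tag{1.2}$$
Their Theorem 3.1 gives $x_n\to\Pi_Fx_1$ when $F\ne\emptyset$, $E$ has the Kadec-Klee property, and
$$\liminf_{n\to\infty}\lambda_{j,n}>0,\qquad r_{i,n}\ge a>0. \tag{1.3}$$

Scheme (1.2) descends from the hybrid method of Solodov and Svaiter [4] and the shrinking projection method of Takahashi, Takeuchi and Kubota [5]. Kimura and Takahashi [6] weakened the geometric assumptions needed for shrinking projections. Sabach [7] treated products of resolvents with Bregman distances and errors. Recently, Uba [8] considered countable families of problems. In the results of this type known to us, including [9, Theorem 5.3], the parameters stay away from zero at least along a subsequence. Vanishing parameters are studied in [10] for a different method, of viscosity type.

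In this paper we keep the scheme (1.2) and determine how far (1.3) can be weakened.

1. In the setting of [1], a divergent series condition on each parameter sequence suffices (Theorem 3.1). It admits null sequences in every such space. In Hilbert spaces and in $L^p[0,1]$, $2\le p<\infty$, it holds whenever the sum of the fourth powers diverges.
2. In infinite-dimensional Hilbert spaces and in these $L^p$ spaces, the fourth-power condition is also necessary in two cases (Corollary 3.4). In the first, the sequences $\{\lambda_{j,n}\}$ are nonincreasing and $r_{i,n}\ge a>0$. In the second, two or more resolvents share one nonincreasing parameter.

Thus, in these spaces, the common parameter $n^{-\alpha}$, $\alpha\ge0$, works for every problem exactly when $\alpha\le1/4$. In particular, the Brézis-Lions condition is not sufficient for (1.2).

The necessity proof draws on three classical ideas. First, a resolvent step for a rotation moves a point by order $\lambda$ but gains only order $\lambda^2$, which is the usual explanation of the condition in [3]. Second, a new orthogonal direction is introduced at each step, as in the lower bounds of Nemirovsky and Yudin [11]. Third, the orbit is prescribed first and the operator is obtained by extension, as in Genel and Lindenstrauss [12]. The main difficulty is to make the new directions compatible with monotonicity while all earlier half-spaces remain in force. We do this in Lemma 2.7 by a maximum principle for the Lagrange multipliers.

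## 2 Preliminaries

From now on $E$ is uniformly smooth and strictly convex. We use $\to$ and $\rightharpoonup$ for strong and weak convergence. The *Kadec-Klee property* means that $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. The following facts can be found in [13]:

1. $E$ is reflexive and $J$ is a bijection;
2. $J$ is uniformly continuous on bounded sets;
3. $J^{-1}$ is norm-to-weak continuous.

The definition of $\phi$ gives $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and
$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle y-z,Jx-Jy\rangle. \tag{2.1}$$

For $1<s\le2$, the space $E$ is *$s$-uniformly smooth* if there is $K>0$ such that
$$\tfrac12(\|x+th\|+\|x-th\|)\le1+Kt^s$$
for all unit vectors $x,h$ and all $t>0$. Hilbert spaces are 2-uniformly smooth. For $1<p<\infty$, the space $L^p$ is $\min\{p,2\}$-uniformly smooth and uniformly convex [14], so it has the Kadec-Klee property.

**Lemma 2.1** (Alber [15]). *If $C\subset E$ is nonempty, closed and convex, then*
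$$\phi(y,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(y,x),\quad\forall x\in E,\ y\in C.$$

**Lemma 2.2** (Rockafellar [16]). *A monotone operator $M\subset E\times E^*$ is maximal if and only if $R(J+\lambda M)=E^*$ for every $\lambda>0$. In that case $J_\lambda^M$ is single-valued and defined on all of $E$.*

We impose the usual conditions on a bifunction $f:C\times C\to\mathbb R$. For all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.3** (cf. Aoyama, Kimura and Takahashi [17]). *Let $C\subset E$ be nonempty, closed and convex, let $f$ satisfy (A1)-(A4), and let $A:C\to E^*$ be continuous and monotone. With $\Theta$ as in (1.1), put*
$$M_\Theta z=\{z^*\in E^*:\Theta(z,y)\ge\langle y-z,z^*\rangle,\ \forall y\in C\}$$
*for $z\in C$, and $M_\Theta z=\emptyset$ otherwise. Then $M_\Theta$ is maximal monotone and $M_\Theta^{-1}0=\mathrm{GEP}(f,A)$. For $r>0$ and $x\in E$, the inequality*
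$$\Theta(z,y)+\tfrac1r\langle y-z,Jz-Jx\rangle\ge0,\quad\forall y\in C, \tag{2.2}$$
*has a unique solution $z=:K_r^\Theta x$ in $C$, and $K_r^\Theta=J_r^{M_\Theta}$.*

*Proof.* Since $\Theta(z,y)+\Theta(y,z)\le0$, the operator $M_\Theta$ is monotone. Its zeros are the solutions of (1.1) by definition. Inequality (2.2) says that $Jx\in Jz+rM_\Theta z$. It is solvable by the theorem of Blum and Oettli [18]; see [1, Lemma 2.10]. Now apply Lemma 2.2. □

Our parameter condition is expressed through the modulus
$$\omega(t)=\inf\{\phi(y,x):\|x\|,\|y\|\le1,\ \|Jx-Jy\|\ge t\},\quad 0\le t\le2 .$$
It is nondecreasing, and the choice $x=-y$ shows that $\omega(t)\le t^2$. Equality holds in Hilbert spaces. Homogeneity gives $\omega(\varepsilon t)\le\varepsilon^2\omega(t)$ for $0<\varepsilon\le1$, and
$$R^2\,\omega\big(\|Jx-Jy\|/R\big)\le\phi(y,x)\quad\text{whenever }\|x\|,\|y\|\le R. \tag{2.3}$$
Estimates of the following kind are well known (cf. [15]). We include a proof.

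**Lemma 2.4.** *We have $\omega(t)>0$ for $t>0$. If $E$ is $s$-uniformly smooth, then $\omega(t)\ge c\,t^{s/(s-1)}$ for some $c>0$.*

*Proof.* Let $\|x\|,\|y\|\le1$ and $\|Jx-Jy\|\ge t>0$. Choose a unit vector $h$ with $\langle h,Jx-Jy\rangle\ge t$. Taking $z=y+\eta h$, $\eta>0$, in (2.1), we get
$$\phi(y,x)\ge2\eta t-\phi(y+\eta h,y). \tag{2.4}$$
Also $\phi(y+\eta h,y)\le2\eta\langle h,J(y+\eta h)-Jy\rangle$. By uniform continuity of $J$, this is at most $\eta t$ for some $\eta>0$ depending only on $t$. Hence $\omega(t)\ge\eta t>0$.

Suppose that $E$ is $s$-uniformly smooth. Put $a_\pm=\|y\pm\eta h\|$ and write $\frac12(a_++a_-)=\|y\|+\sigma$. Then $0\le\sigma\le\eta$, $\|y\|\sigma\le K\eta^s$ and $|a_+-a_-|\le2\eta$. For $\eta\le1$ it follows that
$$\phi(y+\eta h,y)+\phi(y-\eta h,y)=a_+^2+a_-^2-2\|y\|^2\le4\|y\|\sigma+2\sigma^2+2\eta^2\le(4K+4)\eta^s.$$
With $\eta=(t/(4K+4))^{1/(s-1)}$, inequality (2.4) gives $\phi(y,x)\ge\eta t$. □

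The remaining lemmas are needed only for necessity. We write $(\cdot\mid\cdot)$ for inner products.

**Lemma 2.5** (Brézis [19, Chapter II]). *A monotone operator with bounded range in a Hilbert space $H$ has a maximal monotone extension with bounded range and domain $H$.*

This follows by applying two results of [19] to the inverse operator. Every monotone operator has a maximal extension whose domain lies in the closed convex hull of the original domain, and a maximal monotone operator with bounded domain is surjective.

**Lemma 2.6.** *Let $H$ be a closed subspace of $E$ that is a Hilbert space in the norm of $E$. Let $B$ be maximal monotone in $H$, with bounded range and domain $H$. Then*
$$f(x,y)=\max_{w\in Bx}(y-x\mid w)$$
*satisfies (A1)-(A4) on $C=H$. The maximal monotone operator $M_f\subset E\times E^*$ has the same zeros as $B$, and*
$$J_\lambda^{M_f}x=K^f_\lambda x=(I+\lambda B)^{-1}x,\quad\forall x\in H,\ \lambda>0.$$

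*Proof.* Each set $Bx$ is nonempty, convex and weakly compact, so the maximum exists. Conditions (A1), (A2) and (A4) are immediate. If $x_n\to x$ and $w_n\in Bx_n$, then $\{w_n\}$ is bounded and its weak cluster points lie in $Bx$. This gives (A3).

By the separation theorem, $x^*\in M_fx$ if and only if the vector representing $x^*|_H$ lies in $Bx$. For $x\in H$, the functional $Jx|_H$ has norm at most $\|x\|$ and takes the value $\|x\|^2$ at $x$. It is therefore represented by $x$. The remaining assertions follow from Lemma 2.3. □

Let $V$ be a Hilbert space with orthonormal basis $v,e_{-1},e_0,e_1,\dots$, and set
$$\theta=\tfrac1{25},\qquad\zeta_n=\theta(e_n-\theta e_{n-1}),\qquad g_n=v+\zeta_n\quad(n\ge0).$$
Then $\|\zeta_n\|^2=\theta^2+\theta^4$, $(\zeta_n\mid\zeta_{n+1})=-\theta^3$, and $(\zeta_n\mid\zeta_j)=0$ for $|n-j|\ge2$.

**Lemma 2.7.** *Let $\{\tau_n\}_{n\ge0}$ be positive and nonincreasing, with $\sum\tau_n^2<\infty$. Put*
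$$D_n=\tfrac12\tau_n\|g_n\|^2,\qquad S=\theta^{-1}\Big(\sum_{n\ge0}D_n^2\Big)^{1/2},\qquad T=15S/\theta .$$
*Starting from $P_0=\{z\in V:(z\mid v)\ge T\}$, let $a_n$ be the point of least norm in $P_n$, and let*
$$P_{n+1}=\{z\in P_n:(z-a_n\mid g_n)\ge D_n\}.$$
*Write $a_n=t_nv+\xi_n$ with $\xi_n\perp v$, and put $w_n=\xi_n+\tau_n\zeta_n$. Then:*

1. *$\{a_n\}$ is well defined and converges strongly;*
2. *$\{t_n\}$ is nondecreasing;*
3. *$(w_j-w_n\mid\zeta_n)\ge0$ for all $j,n\ge1$.*

*Proof.* The sequence $\{D_n\}$ is nonincreasing and $D_n\ge\tau_n/2$. We call $(z-a_i\mid g_i)\ge D_i$ *constraint $i$*. There are four steps.

*Step 1. We prove (1) and bound the increments of $t_n$.* Suppose that $P_n\ne\emptyset$. The multiplier rule for finitely many affine constraints gives
$$a_n=\nu^nv+\sum_{i=0}^{n-1}\mu_i^ng_i,\qquad\nu^n,\mu_i^n\ge0 .$$
Here $\nu^n>0$ only if $t_n=T$, and $\mu_i^n>0$ only if constraint $i$ is an equality at $a_n$. Set $\mu_i^n=0$ for $i=-1$ and for $i\ge n$. Thus
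$$t_n=\nu^n+\sum_i\mu_i^n,\qquad \xi_n=\sum_i\mu_i^n\zeta_i.$$

The vector $e_n$ is orthogonal to $v,g_0,\dots,g_{n-1}$, and hence to $a_n$. Therefore $a_n+(D_n/\theta)e_n\in P_{n+1}$. So $a_{n+1}$ exists and
$$\|a_{n+1}\|^2\le\|a_n\|^2+D_n^2/\theta^2 .$$
Since $a_0=Tv$ and $t_n\ge T$, we get $\|a_n\|^2\le T^2+S^2$ and $\|\xi_n\|\le S$.

For $j>n$ we have $a_j\in P_n$, so $\|a_j-a_n\|^2\le\|a_j\|^2-\|a_n\|^2$. Hence $\{a_n\}$ is a Cauchy sequence, and $\|a_{n+1}-a_n\|\le D_n/\theta\le S$. Consequently
$$t_{n+1}^2-t_n^2\le D_n^2/\theta^2+\|\xi_n\|^2-\|\xi_{n+1}\|^2\le3SD_n/\theta=TD_n/5 .$$
As $t_{n+1}+t_n\ge2T$, this gives
$$t_{n+1}-t_n\le D_n/10. \tag{2.5}$$

*Step 2. We prove (2) and bound the newest multiplier from below.* Fix $0\le n<j$ and put
$$\Delta=t_j-t_n,\qquad\delta_i=\theta^2(\mu_i^j-\mu_i^n),\qquad L_i=(\xi_j-\xi_n\mid\zeta_i).$$
Only finitely many $\delta_i$ are nonzero. For $i\ge0$,
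$$L_i=(1+\theta^2)\delta_i-\theta(\delta_{i-1}+\delta_{i+1}),\qquad(a_j-a_n\mid g_i)=\Delta+L_i. \tag{2.6}$$
Since $a_j$ satisfies constraint $n$,
$$L_n\ge D_n-\Delta. \tag{2.7}$$

Suppose that the smallest of the numbers $\delta_i$ is negative, and let $i$ be its index. Then $\mu_i^n>0$, so constraint $i$ is an equality at $a_n$. It also holds at $a_j$. By (2.6),
$$-\Delta\le L_i\le(1-\theta)^2\delta_i<0.$$
Suppose instead that no $\delta_i$ is negative. Then either $t_n=T\le t_j$, or $\nu^n=0$ and $t_n=\sum_i\mu_i^n\le\sum_i\mu_i^j\le t_j$. In all cases $\Delta\ge0$, which proves (2), and $\delta_i\ge-2\Delta$ for every $i$.

Take $j=n+1$. Then $\delta_{n+1}=0$, and (2.5)-(2.7) give
$$(1+\theta^2)\delta_n=L_n+\theta\delta_{n-1}\ge(0.9-0.2\,\theta)D_n.$$
Therefore
$$\theta^2\mu_n^{n+1}\ge0.8\,D_n,\quad\forall n\ge0. \tag{2.8}$$

*Step 3. We show that $L_n\ge5\theta^2\tau_n$ whenever $1\le n<j$.* We keep the notation of Step 2. If $\mu_i^j>0$, then constraint $i$ is an equality at $a_j$, and
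$$L_i\le\begin{cases}-\Delta,&i<n,\\ D_i-(t_j-t_i),&n\le i<j.\end{cases} \tag{2.9}$$
The first case holds because $a_n$ satisfies constraint $i$. In the second case,
$$L_i=D_i-(t_j-t_i)+(\xi_i-\xi_n\mid\zeta_i),$$
and the last term is $0$ for $i=n$ and $-\theta^3\mu_{i-1}^i\le0$ for $i>n$.

If the largest $\delta_i$ is positive, then $\mu_i^j>0$ at that index. By (2.6) and (2.9), it satisfies $(1-\theta)^2\delta_i\le L_i\le D_n$. Thus every $\delta_i$ is at most $D_n/(1-\theta)^2$. Since $2\theta/(1-\theta)^2<1/10$, (2.6) yields
$$(1+\theta^2)\delta_i\le L_i+0.1\,D_n,\quad\forall i\ge0. \tag{2.10}$$

If $\Delta\le0.9\,D_n$, then $L_n\ge0.1\,D_n$ by (2.7). Assume now that $\Delta>0.9\,D_n$. We estimate the three terms of $L_n$ in (2.6).

- If $\mu_{n-1}^j=0$, then $\delta_{n-1}\le-0.8\,D_{n-1}$ by (2.8). Otherwise $(1+\theta^2)\delta_{n-1}\le-0.8\,D_n$ by (2.9) and (2.10). In both cases $\delta_{n-1}\le-0.7\,D_n$.
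- If $\mu_{n+1}^j=0$, then $\delta_{n+1}=0$. Otherwise we use $t_j-t_{n+1}\ge0.8\,D_n$, which follows from (2.5). Then (2.9) and (2.10) give $\delta_{n+1}\le0.3\,D_n$.
- Finally, $\delta_n=\theta^2\mu_n^j\ge0$.

Hence, for every value of $\Delta$, we have $L_n\ge0.4\,\theta D_n\ge\theta\tau_n/5=5\theta^2\tau_n$.

*Step 4. We prove (3).* For $j>n\ge1$, Step 3 gives
$$(w_j-w_n\mid\zeta_n)=L_n+\tau_j(\zeta_j\mid\zeta_n)-\tau_n\|\zeta_n\|^2\ge(4\theta^2-\theta^3-\theta^4)\tau_n>0 .$$
Let $1\le j<n$. Then $(\xi_j\mid\zeta_n)=0$ and $\tau_j(\zeta_j\mid\zeta_n)\ge-\theta^3\tau_{n-1}$. By (2.8),
$$-(\xi_n\mid\zeta_n)=\theta^3\mu_{n-1}^n\ge10\,\theta^2\tau_{n-1}.$$
Therefore $(w_j-w_n\mid\zeta_n)\ge(9\theta^2-\theta^3-\theta^4)\tau_{n-1}>0$. □

## 3 Main results

Fix integers $l,m\ge0$ with $N=l+m\ge1$. A *consistent problem* consists of the following data, subject to $F\ne\emptyset$:

- a nonempty closed convex set $C\subset E$ and a point $x_1\in C$;
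- maximal monotone operators $B_1,\dots,B_l$ with $D(B_j)\subset C$;
- bifunctions $f_1,\dots,f_m$ on $C\times C$ satisfying (A1)-(A4);
- continuous monotone mappings $A_1,\dots,A_m:C\to E^*$.

These are the assumptions on the data in [1]. We number the factors of (1.2) in the order in which they act:
$$M_j=B_j,\quad\gamma_{j,n}=\lambda_{j,n}\quad(1\le j\le l),\qquad M_{l+i}=M_{\Theta_i},\quad\gamma_{l+i,n}=r_{i,n}\quad(1\le i\le m).$$
All parameters are positive. By Lemma 2.3, $F=\bigcap_{k=1}^NM_k^{-1}0$, which is a closed convex subset of $C$.

**Theorem 3.1.** *Let $E$ be a uniformly smooth and strictly convex Banach space. Assume that*
$$\sum_{n=1}^\infty\omega\big(\omega(\varepsilon\min\{1,\gamma_{k,n}\})\big)=\infty\quad\text{for every }\varepsilon\in(0,1] \tag{3.1}$$
*holds for each $k=1,\dots,N$. Then, for every consistent problem, the sequence (1.2) is well defined and converges weakly to $\Pi_Fx_1$. If $E$ has the Kadec-Klee property, the convergence is strong.*

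*Proof.* Put $y_{0,n}=x_n$ and
$$y_{k,n}=J^{M_k}_{\gamma_{k,n}}y_{k-1,n},\qquad y_{k,n}^*=\frac{Jy_{k-1,n}-Jy_{k,n}}{\gamma_{k,n}}\in M_ky_{k,n}.$$
Then $u_n=y_{N,n}$. The proof has four steps, and (3.1) is used only in the last one.

*Step 1. The sequence is well defined and bounded.* The inequality $\phi(z,u_n)\le\phi(z,x_n)$ is affine in $z$, so each $C_n$ is closed and convex. Let $q\in F$. By (2.1),
$$\phi(q,y_{k-1,n})-\phi(q,y_{k,n})=\phi(y_{k,n},y_{k-1,n})+2\gamma_{k,n}\langle y_{k,n}-q,y^*_{k,n}\rangle. \tag{3.2}$$
Both terms on the right are nonnegative. Thus $\phi(q,y_{k,n})\le\phi(q,x_n)$, and $F\subset C_n$ by induction.

Since $x_n=\Pi_{C_n}x_1$, Lemma 2.1 gives $\phi(x_n,x_1)\le\phi(q,x_1)$ and
$$\phi(x_{n+1},x_n)\le\phi(x_{n+1},x_1)-\phi(x_n,x_1).$$
So $\{\phi(x_n,x_1)\}$ converges and $\sum_n\phi(x_{n+1},x_n)<\infty$. Fix $q\in F$ and a number $R>0$ bounding the norms of $q$ and of all the points $y_{k,n}$.

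*Step 2. We estimate the residuals.* Let $\rho_n=\|Jx_n-Ju_n\|$. At least one of $\|Jx_{n+1}-Jx_n\|$ and $\|Jx_{n+1}-Ju_n\|$ is no smaller than $\rho_n/2$. Since $\phi(x_{n+1},u_n)\le\phi(x_{n+1},x_n)$, (2.3) gives $R^2\omega(\rho_n/(2R))\le\phi(x_{n+1},x_n)$ in either case. Hence
$$\sum_n\omega\Big(\frac{\rho_n}{2R}\Big)<\infty. \tag{3.3}$$
Moreover,
$$\phi(q,x_n)-\phi(q,u_n)=\|Jx_n\|^2-\|Ju_n\|^2-2\langle q,Jx_n-Ju_n\rangle\le4R\rho_n .$$
Summing (3.2) over $k$ and using (2.3), we obtain, for each $k$,
$$R^2\omega\Big(\frac{\gamma_{k,n}\|y^*_{k,n}\|}{R}\Big)+2\gamma_{k,n}\langle y_{k,n}-q,y^*_{k,n}\rangle\le4R\rho_n. \tag{3.4}$$
As $\omega(t/3)\le\omega(t)/9$, it follows that $\omega(\gamma_{k,n}\|y^*_{k,n}\|/(3R))\le\rho_n/(2R)$. By (3.3),
$$\sum_n\omega\Big(\omega\Big(\frac{\gamma_{k,n}\|y^*_{k,n}\|}{3R}\Big)\Big)<\infty. \tag{3.5}$$
In particular, Lemma 2.4 shows that $Jy_{k-1,n}-Jy_{k,n}\to0$.

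*Step 3. We identify the limit.* Following Kimura and Takahashi [6], put $C_\infty=\bigcap_nC_n$ and $p=\Pi_{C_\infty}x_1$. Any weak cluster point $z$ of $\{x_n\}$ lies in $C_\infty$ and satisfies
$$\phi(z,x_1)\le\lim_n\phi(x_n,x_1)\le\phi(p,x_1).$$
Hence $z=p$. Thus $x_n\rightharpoonup p$ and $\phi(x_n,x_1)\to\phi(p,x_1)$, so $\|x_n\|\to\|p\|$. With the Kadec-Klee property we get $x_n\to p$.

By Lemma 2.1, $\phi(p,x_n)\le\phi(p,x_1)-\phi(x_n,x_1)\to0$. So $Jx_n\to Jp$ by (2.3) and Lemma 2.4. Step 2 now gives $Jy_{k,n}\to Jp$, and therefore $y_{k,n}\rightharpoonup p$ for every $k$.

*Step 4. We show that $p=\Pi_Fx_1$.* Fix $k$. If $\|y^*_{k,n}\|\ge3R\varepsilon$ for some $\varepsilon\in(0,1]$ and all large $n$, then (3.5) contradicts (3.1). So $y^*_{k,n}\to0$ along a subsequence.

For $(w,w^*)\in M_k$ we have $\langle w-y_{k,n},w^*-y^*_{k,n}\rangle\ge0$. Passing to the limit along this subsequence gives $\langle w-p,w^*\rangle\ge0$. By maximality, $0\in M_kp$. Thus $p\in F$. Since $F\subset C_\infty$, we conclude that $p=\Pi_Fx_1$. □

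Condition (3.1) follows from $\limsup_n\gamma_{k,n}>0$, so Theorem 3.1 contains [1, Theorem 3.1]. It also admits null sequences in every space considered. For example, for $i=1,2,\dots$, let the parameter take the value $1/i$ on $\lceil1/\omega(\omega(i^{-2}))\rceil$ consecutive indices. No monotonicity of the parameter sequences, and no relation between them, is required.

**Corollary 3.2.** *Let $E$ be $s$-uniformly smooth and strictly convex, with the Kadec-Klee property. If*
$$\sum_n\gamma_{k,n}^{(s/(s-1))^2}=\infty,\quad k=1,\dots,N,$$
*then (1.2) converges strongly to $\Pi_Fx_1$ for every consistent problem. For $s=2$, the condition reads $\sum_n\lambda_{j,n}^4=\sum_nr_{i,n}^4=\infty$ for all $j$ and $i$.*

*Proof.* By Lemma 2.4, $\omega(\omega(t))\ge c\,t^{(s/(s-1))^2}$ on $[0,1]$ for some $c>0$. Hence (3.1) holds. □

We now turn to the converse.

**Theorem 3.3.** *Let $E$ be a uniformly smooth and strictly convex Banach space containing a subspace $H$ isometric to $\ell_2$. Suppose that, for some $1\le k<k'\le N$, the sequence $\{\gamma_{k,n}\}_n$ is nonincreasing and*
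$$\sum_n\gamma_{k,n}^4<\infty,\qquad\inf_n\frac{\gamma_{k',n}}{\gamma_{k,n}}>0 .$$
*Then there is a consistent problem, with $C=H$ and $x_1=0$, for which (1.2) converges strongly to a point outside $F$.*

*Proof.* Write $\lambda_n=\gamma_{k,n}$. Decompose $H=V\oplus\mathbb Rh$, where $h$ is a unit vector orthogonal to $V$ and $V$ is as in Lemma 2.7. We first prescribe the orbit and then construct operators that produce it.

*Step 1. We define the orbit.* Since $\lambda_n\downarrow0$, there are $1\le n_1<n_2$ with
$$\lambda_1=\dots=\lambda_{n_1}>\lambda_{n_1+1}=\dots=\lambda_{n_2}>\lambda_{n_2+1}.$$
Apply Lemma 2.7 to the square-summable sequence $\tau_i=\lambda_{n_2+i}^2$, $i\ge0$. Put
$$d_n=\begin{cases}(2T/n_1)\,v,&1\le n\le n_1,\\ \big(\tau_0/(n_2-n_1)\big)\,g_0,&n_1<n\le n_2,\\ \lambda_n^2\,g_{n-n_2},&n>n_2.\end{cases}$$
Starting from $x_1=0$ and $C_1=H$, set $u_n=x_n+d_n$ and
$$C_{n+1}=\{z\in C_n:\|z-u_n\|\le\|z-x_n\|\}=\{z\in C_n:(z-x_n\mid d_n)\ge\tfrac12\|d_n\|^2\}.$$
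Let $x_{n+1}$ be the point of least norm in $C_{n+1}$. Each $C_n$ is nonempty because every $d_n$ has a positive $v$-component.

The minimizer $x_n$ over $C_n$ violates the new inequality, so $x_{n+1}$ satisfies it with equality. Consequently, $r$ consecutive steps with the same vector $d$, starting at a point $x$, amount to the single constraint $(z-x\mid d)\ge r\|d\|^2/2$.

The first block of steps therefore gives $C_{n_1+1}=P_0+\mathbb Rh$, and the second gives $C_{n_2+1}=P_1+\mathbb Rh$. By induction, $C_{n_2+i}=P_i+\mathbb Rh$ and
$$x_{n_2+i}=a_i,\qquad u_{n_2+i}=(t_i+\tau_i)v+w_i\quad(i\ge1). \tag{3.6}$$
All the points $x_n$ and $u_n$ lie in $V$. By Lemma 2.7(1), both sequences converge to one point $p\in V$.

*Step 2. We show that there is $L>0$ such that*
$$G_{n,n'}:=\Big(u_{n'}-u_n\,\Big|\,\frac{d_n}{\lambda_n}-\frac{d_{n'}}{\lambda_{n'}}\Big)\ge-L(\lambda_n-\lambda_{n'})^2,\quad\forall n<n'. \tag{3.7}$$
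First let $n=n_2+i$ and $n'=n_2+j$ with $1\le i<j$. By (3.6) and Lemma 2.7(2),(3),
$$\begin{aligned}
G_{n,n'}&=(t_j-t_i+\lambda_{n'}^2-\lambda_n^2)(\lambda_n-\lambda_{n'})+\lambda_n(w_j-w_i\mid\zeta_i)+\lambda_{n'}(w_i-w_j\mid\zeta_j)\\
&\ge-2\lambda_1(\lambda_n-\lambda_{n'})^2 .
\end{aligned}$$
Now let $n\le n_2$. If $\lambda_{n'}=\lambda_n$, then $d_{n'}=d_n$ and $G_{n,n'}=0$. Otherwise
$$\lambda_n-\lambda_{n'}\ge\min\{\lambda_{n_1}-\lambda_{n_1+1},\ \lambda_{n_2}-\lambda_{n_2+1}\}>0.$$
The numbers $G_{n,n'}$ are bounded, because $\{u_n\}$ and $\{d_n/\lambda_n\}$ are bounded. So (3.7) holds for $L$ large enough.

*Step 3. We construct a maximal monotone operator.* Put $b=\sqrt L\,(1+\lambda_1)^2$ and
$$b_n=\frac b{1+\lambda_n},\qquad y_n=u_n-\lambda_nb_nh,\qquad y_n^*=\frac{x_n-y_n}{\lambda_n}=-\frac{d_n}{\lambda_n}+b_nh .$$
We have $\lambda_nb_n=b-b_n$ and $|b_{n'}-b_n|\ge\sqrt L\,|\lambda_n-\lambda_{n'}|$. Hence (3.7) gives
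$$(y_{n'}-y_n\mid y_{n'}^*-y_n^*)=G_{n,n'}+(b_{n'}-b_n)^2\ge0 .$$
For $z\in V$,
$$(y_n-z\mid y_n^*)=\frac{(z-u_n\mid d_n)}{\lambda_n}-\lambda_nb_n^2. \tag{3.8}$$
When $n>n_2$, this becomes
$$(y_n-z\mid y_n^*)=\lambda_n\big[(z-u_n\mid g_{n-n_2})-b_n^2\big]. \tag{3.9}$$

Take $q=Qv$ with $Q>0$. We have $(v\mid g_i)=1$, and the sequences $\{u_n\}$, $\{g_i\}$, $\{b_n\}$ are bounded. So, for $Q$ large, (3.9) with $z=q$ is nonnegative for all $n>n_2$. Since $(v\mid d_n)>0$, we can enlarge $Q$ so that (3.8) with $z=q$ is also nonnegative for $n\le n_2$.

Thus the set $\{(y_n,y_n^*):n\ge1\}\cup\{(q,0)\}$ is monotone, and its range is bounded. By Lemma 2.5, it extends to a maximal monotone operator $B$ with bounded range and domain $H$. By construction,
$$0\in Bq,\qquad(I+\lambda_nB)^{-1}x_n=y_n .$$

Now take $z=p$ in (3.9). The expression in brackets tends to $-b^2$, so $(y_n-p\mid y_n^*)<0$ for large $n$. By monotonicity, $0\notin Bp$.

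*Step 4. We assemble the problem.* Choose $\kappa>0$ with $\kappa\gamma_{k',n}\ge b\lambda_n$ for all $n$. Let $B'$ be the subdifferential in $H$ of $z\mapsto\kappa|(z\mid h)|$. It has bounded range and domain $H$, and $B'z=[-\kappa,\kappa]h$ for $z\in V$. Hence $0\in B'q$ and $y_n-u_n\in\gamma_{k',n}B'u_n$. That is,
$$(I+\gamma_{k',n}B')^{-1}y_n=u_n .$$

Place $B$ in position $k$, $B'$ in position $k'$, and the zero operator of $H$ in all other positions. Lemma 2.6 realizes each of them as the position requires: either as a maximal monotone operator in $E\times E^*$ with domain $H$, or as a bifunction on $H\times H$ with $A_i=0$. The resulting problem is consistent because $q\in F$.

The product of its resolvents at step $n$ maps $x_n$ to $u_n$, and $\phi(z,x)=\|z-x\|^2$ on $H$. So (1.2) generates the sequence of Step 1. Its limit $p$ is not in $F$ by Step 3. □

**Corollary 3.4.** *Let $E$ be an infinite-dimensional Hilbert space, or $L^p[0,1]$ with $2\le p<\infty$.*

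1. *Suppose that $l,m\ge1$, that $r_{i,n}\ge a>0$ for all $i,n$, and that each sequence $\{\lambda_{j,n}\}_n$ is nonincreasing. Then (1.2) converges strongly to $\Pi_Fx_1$ for every consistent problem if and only if*
$$\sum_n\lambda_{j,n}^4=\infty,\quad j=1,\dots,l.$$
2. *Suppose that $l+m\ge2$ and that $\lambda_{j,n}=r_{i,n}=\lambda_n$ for all $j,i$, where $\{\lambda_n\}$ is nonincreasing. Then (1.2) converges strongly to $\Pi_Fx_1$ for every consistent problem if and only if $\sum_n\lambda_n^4=\infty$.*

*Proof.* These spaces are 2-uniformly smooth and uniformly convex, so sufficiency follows from Corollary 3.2. Each contains $\ell_2$ isometrically. In $L^p[0,1]$, take the closed span of a sequence of independent standard Gaussian variables.

If a series in the statement converges, apply Theorem 3.3. In (1), take $k=j$ for an index $j$ whose series converges, and $k'=l+1$. In (2), take $k=1$ and $k'=2$. □

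**Remark 3.5.** Necessity has been proved only under the hypotheses of Theorem 3.3. We do not determine the exact condition for non-monotone parameters, for a last factor whose parameters are much smaller than the others, or in finite dimensions. In $L^p[0,1]$ with $1<p<2$, a gap remains between the exponent $4$ of Theorem 3.3 and the exponent $(p/(p-1))^2$ of Corollary 3.2.

## 4 Applications

We first consider variational inequalities. For a continuous monotone mapping $A:C\to E^*$, let
$$\mathrm{VI}(C,A)=\{z\in C:\langle y-z,Az\rangle\ge0,\ \forall y\in C\}.$$

**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of a uniformly smooth and strictly convex Banach space $E$ with the Kadec-Klee property. Let $A_1,\dots,A_m:C\to E^*$ be continuous and monotone, and let $B_1,\dots,B_l$ be maximal monotone with $D(B_j)\subset C$. Suppose that*
$$F=\Big(\bigcap_{i=1}^m\mathrm{VI}(C,A_i)\Big)\cap\Big(\bigcap_{j=1}^lB_j^{-1}0\Big)\ne\emptyset$$
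*and that every parameter sequence satisfies (3.1). Then, for $x_1\in C$, the sequence (1.2) with $\Theta_i(z,y)=\langle y-z,A_iz\rangle$ converges strongly to $\Pi_Fx_1$.*

*Proof.* Apply Theorem 3.1 with $f_i=0$. □

For factors that come from convex minimization, one application of $\omega$ can be dropped.

**Theorem 4.2.** *Consider a consistent problem in a uniformly smooth and strictly convex Banach space. Suppose that each index $k$ satisfies one of the following:*

1. *condition (3.1) holds;*
2. *$M_k=\partial\psi_k$ for a proper lower semicontinuous convex function $\psi_k$, and*
$$\sum_n\omega(\varepsilon\min\{1,\gamma_{k,n}\})=\infty\quad\text{for every }\varepsilon\in(0,1]. \tag{4.1}$$

*Then the conclusions of Theorem 3.1 hold for this problem.*

*Proof.* Only Step 4 changes, and only for indices of the second kind. Since $q$ minimizes $\psi_k$,
$$0\le\sigma_n:=\psi_k(y_{k,n})-\psi_k(q)\le\langle y_{k,n}-q,y^*_{k,n}\rangle .$$
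By (3.4), $\gamma_{k,n}\sigma_n/(4R^2)\le\rho_n/(2R)$. Hence (3.3) and (4.1) force $\liminf_n\sigma_n=0$. Since $y_{k,n}\rightharpoonup p$, weak lower semicontinuity gives $\psi_k(p)\le\psi_k(q)$. Thus $0\in M_kp$. □

**Remark 4.3.** In a Hilbert space, (4.1) is the Brézis-Lions condition $\sum_n\gamma_{k,n}^2=\infty$. It is also enough when $N=1$, because then $\rho_n=\gamma_{1,n}\|y^*_{1,n}\|$ in (3.3). The fourth power is therefore caused by composing a resolvent of a general monotone operator with a further resolvent. The second factor can cancel a displacement of order $\lambda_n$ and leave one of order $\lambda_n^2$. By Lemma 2.7, the projection may then increase $\phi(x_n,x_1)$ by only $O(\lambda_n^4)$.
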